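# A Quadratic-Variation Approach to Zeno Behavior and Communication Cost of Event-Triggered Network Systems with Frequency-Domain Uncertainties

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks when a frequency-domain bound on the uncertainty also bounds the communication of an event-triggered consensus algorithm. We consider the undirected integrator network of Zhang, Lv and Li, with additive linear time-invariant uncertainties that have continuous step responses. Their magnitudes are bounded by a weight $W$ with $\omega W(\omega)$ concave. Under the nominal consensus condition, Zeno behavior is excluded for all such uncertainties if and only if $\int_1^\infty W(\omega)\,d\omega/\omega<\infty$. In particular, no $H_\infty$ bound excludes it, however small. Under a small-gain condition, we then bound the worst-case number of events on a fixed horizon, allowing bounded initial transients. For one uncertain agent and a first-order weight of size $\eta$ and large bandwidth $\Omega$, this number has the exact order $\Omega/\sinh(\pi/(2b\eta))$, where $b$ is the control gain times the degree of the agent. The upper bounds come from a small-gain argument in Wiener's quadratic variation.

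## I. Introduction

Event-triggered control saves communication by transmitting a measurement only when the previous one has become too inaccurate [1]. It is widely used in consensus problems [2], [3]. A usable design must be stable, and it must also avoid Zeno behavior, that is, infinitely many events in finite time.

Zhang, Lv and Li [4] treated the first requirement under frequency-domain uncertainties. They regarded the sampling error as the output of a finite-gain $\mathcal L_2$ operator and obtained robust consensus from a small-gain condition. For the second requirement, [4, Theorem 4] asserts that Zeno behavior is absent for every linear uncertainty of small enough gain, and omits the proof. The companion paper [5] excludes Zeno behavior for a fixed strictly proper rational uncertainty, with an estimate that depends on its state-space matrices. A designer, however, knows only a bound on the frequency response. This raises a natural question: which frequency-domain bounds limit the number of events, and to what number?

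Existing results on inter-event times do not settle this question. Borgers and Heemels [6] showed that small exogenous signals can destroy event separation. Scheres, Postoyan and Heemels [7] guarantee separation when an amplitude bound on the noise is known. Baloul et al. [8] exclude Zeno behavior for infinite-dimensional plants with bounded input and output operators. Here the perturbation is generated by the events themselves, and neither an amplitude bound nor a realization is available.

The main difficulty is to find a norm that counts events and can also be estimated from a frequency response. Sampling is unbounded on $\mathcal L_2$ [9], and a magnitude bound does not control the gain in total variation. We use Wiener's quadratic variation [10]. It counts events, sampling does not increase it, and it is close to a frequency-domain norm by Peetre's embeddings [11], [12].

The answer is governed by the tail integral
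$$\Phi(\omega)=\int_\omega^\infty W(\xi)\,\frac{d\xi}{\xi}$$
of the weight, where $\omega W(\omega)$ is assumed concave. If $\Phi$ is finite, the number of events on each bounded interval is bounded uniformly over the uncertainties. If $\Phi$ is infinite and the nominal consensus condition of [4] holds, some admissible uncertainty causes Zeno behavior with all signals bounded. This disproves the Zeno assertion of [4, Theorem 4] in its stated generality.

When $\Phi$ is finite and a small-gain condition holds, we bound the worst-case number of events through the frequency $\omega_c$ that solves $\frac{2b}{\pi}\Phi(\omega_c)=1$. Here $b$ is the loop gain seen by the uncertain agents. The constant $2b/\pi$ is attained, with a bounded initial transient, for one uncertain agent on any graph. It is also attained when all agents are uncertain on certain graphs, including the regular bipartite ones.

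Section II collects the tools, and Section III derives the small-gain inequality. Section IV characterizes the absence of Zeno behavior. Section V counts events, Section VI gives an example, and Section VII concludes.

*Notations:* $|\cdot|$ is the Euclidean norm and $\|\cdot\|_2$ is the $\mathcal L_2$ norm. The Fourier transform is $\tilde f(\omega)=\int f(t)e^{-j\omega t}dt$. All signals and systems are real. For an index set $S$, $u_S$ and $L_{SS}$ are the corresponding subvector and principal submatrix.

## II. Mathematical Preliminaries

### A. Quadratic Variation

**Definition 1.** For a vector signal $f$ on an interval $I$, let
$$V_I(f)^2=\sum_i\sup\sum_k|f_i(s_k)-f_i(s_{k-1})|^2,$$
where each supremum is over finite increasing sequences in $I$. Write $V=V_{\mathbf R}$ and $V_t=V_{[0,t]}$. For $f$ defined on $\mathbf R$, let
$$B(f)^2=\sup_{\ell>0}\frac1\ell\int_{\mathbf R}|f(t+\ell)-f(t)|^2dt.$$

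Both are seminorms. For a scalar signal, $V_I$ is at most the total variation. A unit step has $B=1$, and $B(Qf)\le\|Q\|B(f)$ for every constant matrix $Q$.

**Lemma 1.** We have $B(f)\le V(f)$. If $\hat f$ is obtained by sampling and holding each component of $f$ at its own instants, starting at $0$, then $V_t(\hat f)\le V_t(f)$.

*Proof.* The integral defining $B$ equals $\int_0^\ell\sum_{k\in\mathbf Z}|f(t+(k+1)\ell)-f(t+k\ell)|^2dt\le \ell V(f)^2$. For the second statement, $\hat f_i$ is $f_i$ composed with a nondecreasing map of $[0,t]$ into itself. ∎

### B. Frequency Weights

**Assumption 1.** The weight $W:[0,\infty)\to(0,\infty)$ is continuous, and $\omega W(\omega)$ is concave.

It follows that $W$ is nonincreasing and $\omega W(\omega)$ is nondecreasing. Moreover, $z\mapsto W(c/z)$ is concave for each $c>0$, being a multiple of the perspective of $\omega W(\omega)$. Examples are the constants, $\eta/|1+j\omega/\Omega|$, and $\eta/\ln^p(e^{p+1}+\omega)$ with $p>0$.

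**Definition 2.** The class $\mathcal D(W)$ consists of the $\Delta\in H_\infty$ with $|\Delta(j\omega)|\le W(|\omega|)$ almost everywhere whose step response is continuous on $\mathbf R$. In particular, there is no direct feedthrough.

**Lemma 2.** Let $f\in\mathcal L_2$, $B=B(f)<\infty$ and $F(\xi)=\xi^2|\tilde f(\xi)|^2$. For every $\omega>0$,
$$\int_0^\omega W^2F\,d\xi\le\frac{\pi^2}{4}B^2\int_0^\omega W^2d\xi,\qquad
\int_\omega^\infty WF\,\frac{d\xi}{\xi}\le\big(\Phi(\omega)+8W(\omega)\big)B^2 .$$

*Proof.* Let $K(z)=4\sin^2(z/2)/z^2$. Then $\int_0^\infty K=\pi$, $K\le\min\{1,4/z^2\}$, and $K\ge4/\pi^2$ on $[0,\pi]$. Parseval's identity gives
$$\frac{\ell}{\pi}\int_0^\infty K(\ell\xi)F(\xi)\,d\xi\le B^2,\qquad \ell>0. \tag{1}$$
Taking $\ell=\pi/q$ yields $\int_0^qF\le\frac{\pi^2}{4}qB^2$ for all $q>0$. Integration over level sets then gives $\int_0^\infty\chi F\le\frac{\pi^2}4B^2\int_0^\infty\chi$ for every nonincreasing $\chi\ge0$. This proves the first inequality. With $\chi=\min\{p^{-2},\xi^{-2}\}$, it also gives $\int_p^\infty F\xi^{-2}d\xi\le\pi^2B^2/(2p)$.

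For $0<p<q$, integrate (1) against $d\ell/\ell$ over $[1/q,1/p]$:
$$\int_0^\infty\frac{F(\xi)}{\xi}\Big(\frac1\pi\int_{\xi/q}^{\xi/p}K\Big)d\xi\le B^2\ln\frac qp .$$
The bracket is nonnegative and at least $1-\frac{\xi}{\pi q}-\frac{4p}{\pi\xi}$. Hence
$$\int_p^qF\,\frac{d\xi}{\xi}\le B^2\Big(\ln\frac qp+\frac\pi4+2\pi\Big)\le B^2\Big(\ln\frac qp+8\Big).$$
Take $p=\omega$ and integrate over the level sets of $W$ on $[\omega,\infty)$. ∎

**Lemma 3.** For $0<\omega_1<\omega_2<\infty$, there is an even $C^2$ function $\kappa\ge0$, nonincreasing in $|t|$ and supported in $[-\pi/\omega_1,\pi/\omega_1]$, such that
$$\kappa(0)=\frac1\pi\int_{\omega_1}^{\omega_2}W(\xi)\frac{d\xi}{\xi},\qquad|\omega\tilde\kappa(\omega)|\le W(|\omega|).$$

*Proof.* Let $\phi$ be the cubic B-spline on $[-1,1]$ with $\phi(0)=1$, so that $\tilde\phi(z)=\frac34\big(\frac{\sin(z/4)}{z/4}\big)^4$. Then $\tilde\phi/\pi$ is a probability density on $(0,\infty)$, with mean
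$$\bar z=\frac{12}{\pi}\int_0^\infty\frac{\sin^4x}{x^3}dx=\frac{12\ln2}{\pi}<\pi.$$
Set $\kappa(t)=\frac1\pi\int_{\omega_1}^{\omega_2}\phi(\xi t/\pi)W(\xi)\,d\xi/\xi$. For $\omega>0$, the substitution $z=\pi\omega/\xi$ and Jensen's inequality give
$$0\le\omega\tilde\kappa(\omega)\le\frac1\pi\int_0^\infty\tilde\phi(z)W(\pi\omega/z)\,dz\le W(\pi\omega/\bar z)\le W(\omega).$$
The other properties are inherited from $\phi$. ∎

We call $\psi=\kappa/\kappa(0)$ a *pulse*. Note that a compactly supported $C^2$ function $h$ vanishing for $t\le0$ is the step response of an $H_\infty$ system with frequency response $j\omega\tilde h(\omega)$.

### C. Graph Theory

**Assumption 2.** The graph has $N\ge2$ vertices and is undirected and connected.

Its weights are $a_{ij}\ge0$ and its Laplacian is $L$. The largest eigenvalue $\lambda_N$ of $L$ is at least every degree $L_{ii}$. Assumptions 1 and 2 hold throughout.

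## III. The Event-Triggered Algorithm From a Quadratic-Variation Perspective

Consider the network of [4, Section IV-A]:
$$\dot x_i=u_i,\quad y_i=x_i+d_i,\quad d_i=\Delta_iu_i+d_i^0,\quad u=-\beta L\hat y. \tag{2}$$
Here $\hat y_i$ holds the last sample of $y_i$. Every agent samples at $t=0$. Afterwards agent $i$ samples, and an *event* is counted, whenever
$$f_i=(\hat y_i-y_i)^2-\alpha\sum_ja_{ij}(\hat y_i-\hat y_j)^2-\mu e^{-\nu t}\ge0. \tag{3}$$
The constants $\alpha,\beta,\mu,\nu$ are positive. Agents satisfying (3) sample together, after which the test is repeated.

Let $S\neq\emptyset$ be the set of uncertain agents. For $i\in S$, we have $\Delta_i\in\mathcal D(W)$, and $d_i^0$ is a continuous transient, such as the free response of $\Delta_i$. The model of [4] has $d^0=0$. For $i\notin S$, we have $d_i=0$. Define
$$b=\beta\lambda_{\max}(L_{SS})\le\beta\lambda_N .$$
The initial data have *size at most $R$* if $|x(0)|+|d^0(0)|+V_{[0,\infty)}(d^0)\le R$.

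Since $y$ is continuous and $f_i<0$ after agent $i$ samples, a unique solution exists until the events accumulate. By (3), the number $n(t)$ of events in $(0,t]$ satisfies
$$\mu e^{-\nu t}\,n(t)\le V_t(\hat y)^2. \tag{4}$$
By Lemma 1, the sampler has gain at most one in $V$. The next theorem bounds the gain of the uncertainty. Let
$$\Gamma(\omega)=\frac2\pi\big(\Phi(\omega)+8W(\omega)\big),\qquad E(\omega)=\Big(\pi\int_0^\omega W^2d\xi\Big)^{1/2}.$$

**Theorem 1.** Suppose $\Phi(1)<\infty$. Let $\Delta$ be diagonal with entries in $\mathcal D(W)$, and let $w$ be a compactly supported step function with finitely many jumps. For every $\omega>0$,
$$V(\Delta w)\le\Gamma(\omega)B(w)+E(\omega)\|w\|_2 .$$

*Proof.* Put $d=\Delta w$. Choose an increasing sequence $(s^i_k)_k$ for each component, and numbers $c_{ik}$ with $\sum_{i,k}c_{ik}^2=1$. Then $V(d)$ is the supremum, over these choices, of
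$$X=\sum_{i,k}c_{ik}\big(d_i(s_k^i)-d_i(s^i_{k-1})\big).$$
Let $g_i$ equal $c_{ik}$ on $[s^i_{k-1},s^i_k)$ and zero elsewhere. Any increasing sequence enters and leaves each of these intervals at most once, and $(c-c')^2\le2c^2+2c'^2$. Thus $B(g)\le V(g)\le2$.

Since $\tilde w(\xi)=O(1/|\xi|)$ and $\Phi(1)<\infty$, the function $\tilde d$ is integrable. Fourier inversion gives
$$|X|=\Big|\frac1{2\pi}\int_{\mathbf R} j\xi\,\tilde g^*\tilde d\,d\xi\Big|\le\frac1\pi\int_0^\infty\xi W|\tilde w||\tilde g|\,d\xi .$$
Apply the Cauchy–Schwarz inequality and Lemma 2 on each side of $\omega$. The part over $[\omega,\infty)$ is at most $\frac1\pi(\Phi(\omega)+8W(\omega))B(w)B(g)\le\Gamma(\omega)B(w)$. The part over $[0,\omega]$ is at most
$$\frac1\pi\big(\pi\|w\|_2^2\big)^{1/2}\Big(\pi^2\int_0^\omega W^2d\xi\Big)^{1/2}=E(\omega)\|w\|_2.\qquad∎$$

**Remark 1.** The idea behind Theorem 1 is Peetre's chain of embeddings $\dot B^{1/2}_{2,1}\subset BV_2\subset\dot B^{1/2}_{2,\infty}$ [11], [12]. The direct proof supplies the factor $2/\pi$, which appears in an exponent in Section V.

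We now close the loop. Let $U_t$ be the $\mathcal L_2[0,t]$ norm of $u$.

**Lemma 4.** Suppose $\Phi(1)<\infty$, the data have size at most $R$, and $b\Gamma(\omega)\le1$. Write $\Gamma=\Gamma(\omega)$ and $E=E(\omega)$. At every time $t$ before events accumulate,
$$(1-b\Gamma)V_t(\hat y)\le R+\Gamma\big(|u(0)|+|u(t)|\big)+\big(E+(2+\beta\lambda_N\Gamma)\sqrt t\,\big)U_t. \tag{5}$$

*Proof.* Since $\dot x=u$, we have $V_t(x)\le\sqrt t\,U_t$. Lemma 1 gives $V_t(\hat y_{S^c})\le\sqrt t\,U_t$.

Let $w$ equal $u_S$ on $[0,t)$ and zero elsewhere. It differs by two steps from the extension of $u_S|_{[0,t]}$ by its endpoint values. Therefore
$$B(w)\le bV_t(\hat y_S)+\beta\lambda_N\sqrt t\,U_t+|u(0)|+|u(t)|.$$
By Lemma 1, causality and Theorem 1,
$$V_t(\hat y_S)\le V_t(y_S)\le\sqrt t\,U_t+R+\Gamma B(w)+EU_t .$$
All terms are finite. Substitute the bound on $B(w)$ and use $V_t(\hat y)\le V_t(\hat y_S)+V_t(\hat y_{S^c})$. ∎

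## IV. Robust Exclusion of Zeno Behavior

### A. Weights With a Finite Tail Integral

**Theorem 2.** Suppose $\Phi(1)<\infty$, and fix $R,T>0$. For data of size at most $R$, the network (2), (3) has no Zeno behavior, and $n(T)$ is bounded uniformly over these data and all $\Delta_i\in\mathcal D(W)$. If also $d^0=0$, the inter-event times of each agent in $[0,T]$ have a uniform positive lower bound.

*Proof.* Since $W$ is nonincreasing and $\Phi(1)<\infty$, we have $\Gamma(\omega)\to0$ as $\omega\to\infty$. Fix $\omega$ with $\beta\lambda_N\Gamma(\omega)\le1/4$. Below, $C$ denotes constants independent of the uncertainty and the data.

We have $|u(t)|\le\beta\lambda_N(R+V_t(\hat y))$. Hence (5) gives $V_t(\hat y)\le C(1+U_t)$ for all $t\le T$ in the interval of existence, and so
$$|u(t)|^2\le C\Big(1+\int_0^t|u|^2\Big).$$
Gronwall's inequality bounds $u$, and therefore $V_t(\hat y)$. By (4), $n(t)\le C$, so events cannot accumulate.

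Now let $d^0=0$. On $(-\infty,T]$, the step response of $\Delta_i$ equals its response to the indicator of $[0,T]$. The Fourier transform of that response is dominated by the integrable function $W(|\xi|)\min\{T,2/|\xi|\}$. The step responses thus have a common modulus of continuity on $(-\infty,T]$.

Since $u$ has a bounded number of bounded jumps, the outputs $y_i$ also have a common modulus of continuity on $[0,T]$. Consecutive samples of $y_i$ differ by at least $\sqrt\mu\,e^{-\nu T/2}$, which proves the last statement. ∎

**Remark 2.** Theorem 2 needs no stability condition. The proof uses the triggering rule only through the lower bound on the difference between consecutive samples.

### B. Weights With an Infinite Tail Integral

**Theorem 3.** Suppose $\Phi(1)=\infty$, $1\in S$ and $\alpha L_{11}<1$. Let $T=1/(\beta L_{11})$, $d^0=0$, and $\Delta_i=0$ for $i\ne1$. There is an initial state for which both statements below hold.

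1) For some $\Delta_1\in\mathcal D(W)$, infinitely many events occur in $(0,T)$, while $x$, $y$ and $u$ stay bounded.

2) For each $n$, some strictly proper rational $\Delta_1\in\mathcal D(W)$ causes at least $n$ events in $(0,T)$.

*Proof.* *Step 1: agent 1 acts as a relay.* Let
$$A=\Big(\frac{\mu e^{-\nu T}}{4-\alpha L_{11}}\Big)^{1/2},\qquad x(0)=(A,0,\dots,0)^T.$$
While the other agents hold $0$, we have $u_1=-\hat y_1/T$. The threshold for $|\hat y_1-y_1|$ is then $\theta(|\hat y_1|,t)$, where $\theta(z,t)=(\alpha L_{11}z^2+\mu e^{-\nu t})^{1/2}$.

The map $z\mapsto\theta(z,T)-z$ fixes $A$ and has derivative in $(-1,0)$ for $z>0$. It therefore sends $Z=[0.9A,1.1A]$ into its interior. Fix $\delta_1\in(0,T/10]$ such that $\theta(z,t)-z\in Z$ for all $z\in Z$ and $t\in[T-\delta_1,T]$.

A *train* is a sum of translated pulses with disjoint supports and signs $-,+,-,\dots$ in time order.

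*Claim.* Let $\Psi$ be a train in $[T-\delta_1,T)$. As long as $t<T$ and
$$|d_1-2A\Psi|\le A/4, \tag{6}$$
agent 1 has exactly one event in each pulse, and there are no other events. Each event changes $u_1$ by an amount of modulus between $1.8A/T$ and $2.2A/T$.

We prove this by induction over the events, maintaining $|\hat y_1|\in Z$. For $i\ne1$, we have $|x_i|\le1.1A<\sqrt3A<\sqrt\mu\,e^{-\nu T/2}$, so agent $i$ is silent. Before $T-\delta_1$, the error of agent 1 is at most $5A/4$ and its threshold is at least $2A$.

After $T-\delta_1$, we have $|x_1|\le0.21A$, so $|y_1-2A\Psi|\le A/2$. Suppose agent 1 holds $z\in Z$. It samples when $y_1$ reaches $z+\theta\ge2.7A$ or $z-\theta\in-Z$. The first level is never reached, since $|y_1|\le2.5A$. The second can be reached only inside a negative pulse. It is reached before the peak of that pulse, where $y_1\le-1.5A$. The case $\hat y_1\in-Z$ is symmetric, and the claim follows.

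*Step 2: each generation of events creates the next.* Put $\delta_0=T$ and $n_0=1$. Choose positive even integers $n_m$ with
$$\sum_{m\ge1}\frac{1+n_0+\dots+n_{m-1}}{n_m}\le\frac1{12}. \tag{7}$$
We construct numbers $\delta_{m+1}\le\delta_m/4$, step responses $h_m$, and trains $\Psi_m$ ($m\ge1$) of $n_m$ pulses in $I_m=[T-\delta_m,T-\frac34\delta_m]$. Generation $0$ is the initial jump $-A/T$ of $u_1$ at time $0$. Generation $m\ge1$ consists of the jumps caused by $\Psi_m$.

The centers of the pulses in $\Psi_m$ are chosen with distinct pairwise differences. The pulses are so narrow that this remains true for any choice of one point in each.

Suppose that generation $m$ has been obtained with the step response $h_0+\dots+h_{m-1}$. Denote its times by $t_k$ and its jumps by $J_k$. If $m\ge1$, choose $\delta_{m+1}\le\delta_m/4$ smaller than both

- every gap between pulses of $\Psi_1+\dots+\Psi_m$, and
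- the distance between any two distinct numbers of the form $t_k-t_l$, including $0$.

Choose $\Psi_{m+1}$ and define
$$h_m(t)=\frac{2A}{n_m}\sum_{k=1}^{n_m}\frac{\Psi_{m+1}(t+t_k)}{J_k}.$$
Because $\Phi$ is infinite, Lemma 3 provides arbitrarily narrow pulses with $|\omega\tilde\psi|\le\rho W$ for any prescribed $\rho>0$. We may thus arrange
$$|\omega\tilde h_m(\omega)|\le2Tn_{m+1}\rho\,W(|\omega|)\le2^{-m-1}W(|\omega|). \tag{8}$$

The support of $h_m$ lies in $I_{m+1}-I_m\subset[\delta_m/2,\delta_m]$. For $m\ge1$, its summands have disjoint supports, so $|h_m|\le T/(0.9n_m)$. Its contribution to $d_1$ has three parts.

(a) The response to generation $m$ starts after $I_m$ and equals
$$2A\Psi_{m+1}(t)+\frac{2A}{n_m}\sum_{k\ne l}\frac{J_l}{J_k}\Psi_{m+1}(t+t_k-t_l).$$
The second term is absent for $m=0$. Otherwise its summands have disjoint supports, so its modulus is at most $3A/n_m$.

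(b) The response to each jump of an earlier generation has modulus at most $3A/n_m$. It ends within $\delta_m$ of that jump, hence before the next pulse begins.

(c) The response to later generations vanishes before $T$, since $\delta_m/2>\delta_{m+1}$.

By (7), these contributions keep (6) valid, with $\Psi$ the sum of the trains constructed so far. By (a) and (b), adding $h_m$ does not change $y_1$ between the start of any pulse of $\Psi_1,\dots,\Psi_m$ and the event in that pulse. The claim, applied event by event, now shows that generations $0,\dots,m$ are unchanged and that generation $m+1$ occurs. This completes the induction.

The series $h=\sum_mh_m$ converges uniformly, and by (8) the transfer functions converge in $H_\infty$. Thus $h$ is the step response of some $\Delta_1\in\mathcal D(W)$. The preceding paragraph applies equally to the addition of the whole tail $\sum_{l\ge m}h_l$. Every generation therefore occurs under $\Delta_1$. Step 1 bounds the signals, which proves 1).

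*Step 3: rational uncertainties.* Use only $h_0$, with $n_1\ge n$, and call its transfer function $\Delta^0$. Since $h_0$ is $C^2$ with compact support, $(1+s)\Delta^0(s)$ is entire and tends to zero at infinity in the closed right half-plane. By density of polynomials in the disk algebra, it is within any $\varepsilon>0$ of a real polynomial $Q$ in $(s-1)/(s+1)$ on that half-plane.

Let $\Delta_1=Q/(1+s)$. Since $W(\omega)\ge W(1)/|1+j\omega|$ and $|\Delta^0|\le W/2$, we have $\Delta_1\in\mathcal D(W)$ for small $\varepsilon$. The $H_2$ norm of $\Delta_1-\Delta^0$ is at most $\varepsilon/\sqrt2$, so the step responses differ by at most $\varepsilon\sqrt{T/2}$ on $[0,T]$. For small $\varepsilon$, the responses to $n_1+1$ jumps therefore preserve (6). The claim gives $n_1$ events. ∎

Theorems 2 and 3 together give the following criterion.

**Corollary 1.** Let $d^0=0$, and assume the nominal consensus condition $2\alpha\lambda_N<1$ of [4]. The following statements are equivalent.

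1) $\int_1^\infty W(\omega)\,d\omega/\omega<\infty$.
2) No initial state and no $\Delta_i\in\mathcal D(W)$ produce Zeno behavior.
3) For every $x(0)$ and $T$, $n(T)$ is bounded over the strictly proper rational $\Delta_i\in\mathcal D(W)$.

**Remark 3.** For $W=\eta/\ln^p(e^{p+1}+\omega)$, the criterion is $p>1$. For a constant weight it fails at every $\eta>0$. The Zeno assertion of [4, Theorem 4] is thus false for general finite-gain linear operators, although the $\mathcal L_2$ estimate there is unaffected. For strictly proper rational uncertainties the assertion holds, but no event bound is uniform over an $H_\infty$ ball.

**Remark 4.** The uncertainty in Theorem 3 has a continuous step response, so no finite collection of jumps can account for the accumulation. It arises from feedback between the events. Step 2 borrows two familiar devices from radar, the matched filter and the Golomb ruler.

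## V. Extension to the Worst-Case Number of Events

Assume now that $\Phi(1)<\infty$. Fix $T$, $R$, and a number $\bar\eta$ with
$$\sqrt{2\alpha\lambda_N}+\beta\lambda_N\bar\eta<1, \tag{9}$$
and consider weights with $W(0)\le\bar\eta$. The robust consensus condition of [4, Theorem 4] implies (9).

Let $\mathcal N(W)$ be the supremum of $n(T)$ over all $\Delta_i\in\mathcal D(W)$, $i\in S$, and all data of size at most $R$. Since $\Phi$ decreases strictly from $\infty$ to $0$, there is a unique *critical frequency* $\omega_c$ with
$$\frac{2b}{\pi}\int_{\omega_c}^\infty W(\xi)\frac{d\xi}{\xi}=1. \tag{10}$$

**Theorem 4.** Under these assumptions, there is a constant $C$ independent of $W$ such that
$$\mathcal N(W)\le\frac{C}{W(\omega_c)^2}\Big(1+\int_0^{\omega_c}W^2d\xi\Big).$$

*Proof.* Solutions are global by Theorem 2. We first bound $U_{T+1}$ by the small-gain method of [4]. Let $M$ be the orthogonal projection onto the vectors with zero sum. Put $z=M\hat y$ and $\epsilon=\hat y-y$. Then
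$$z=e^{-\beta Lt}Mx(0)+G(d+\epsilon),\qquad G(s)=s(sI+\beta L)^{-1}M,\qquad\|G\|_\infty\le1.$$
By (3), $|\epsilon|^2\le2\alpha\lambda_N|z|^2+N\mu$. Also $|u|\le\beta\lambda_N|z|$ and $|d^0|\le R$. In $\mathcal L_2[0,T+1]$, it follows that
$$\|z\|\le\big(\sqrt{2\alpha\lambda_N}+\beta\lambda_N\bar\eta\big)\|z\|+\big(2R+\sqrt{N\mu}\big)\sqrt{T+1}.$$
Thus $U_{T+1}\le C$ by (9). In particular, $|u(t)|\le C$ at some $t\in[T,T+1]$.

Apply Lemma 4 at this $t$ with $\omega=e^9\omega_c$. By (10) and the monotonicity of $W$ and $\xi W(\xi)$,
$$1-b\Gamma(\omega)=\frac{2b}\pi\Big(\int_{\omega_c}^{\omega}W\frac{d\xi}\xi-8W(\omega)\Big)\ge\frac{2b}{\pi}W(\omega)\ge\frac{2b}{\pi e^9}W(\omega_c).$$
Moreover, $\Gamma(\omega)\le1/b$ and $E(\omega)^2\le\pi e^9\int_0^{\omega_c}W^2$. Substitute these bounds into (5), and use (4) with $V_T(\hat y)\le V_t(\hat y)$. ∎

The next theorem shows that the loop can actually oscillate at the frequency $\omega_c$.

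**Theorem 5.** In addition, let $R\ge\sqrt{3N\mu}$ and $\omega_c\ge\pi be^{\nu T/2}$. Suppose that either

1) $S$ consists of one agent, or
2) $S$ contains all agents, and $\lambda_N$ has an eigenvector with entries $\pm1$.

Then $\mathcal N(W)\ge\lfloor T\omega_c/\pi\rfloor$.

*Proof.* Let $v$ be the indicator vector of $S$ in case 1), and the eigenvector in case 2). For $i\in S$,
$$\beta(Lv)_i=bv_i,\qquad\sum_ja_{ij}(v_i-v_j)^2=q,$$
where $q=L_{ii}$ in case 1) and $q=2\lambda_N$ in case 2). By (9), $\alpha q<1$. Define
$$\tau=\frac\pi{\omega_c},\qquad r=e^{-\nu\tau/2},\qquad A=\Big(\frac{\mu r^2}{(1+r)^2-\alpha q}\Big)^{1/2}\le\sqrt{\mu/3},$$
$$x_0=\frac{bA\tau}{1+r},\qquad P=A-x_0,\qquad H=\frac{Pr^2}{bA(1+r)}.$$
Since $b\tau<1$, we have $0<P<A$ and $0<H<1/(2b)=\Phi(\omega_c)/\pi$. Lemma 3, with $\omega_1=\omega_c$ and a suitable $\omega_2$, gives $\kappa=H\psi$ supported in $[-\tau,\tau]$.

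For $i\in S$, let $\Delta_i\in\mathcal D(W)$ have step response $H\psi(t-\tau)$. Take
$$x(0)=x_0v,\qquad d^0(t)=P\Big(\psi(t)-\frac r{1+r}\psi(t-\tau)\Big)v.$$
These data have size at most $(x_0+3P)\sqrt N\le\sqrt{3N\mu}$.

We verify that the solution on $[0,T]$ is $\hat y=w(t)v$, where $w=A(-r)^m$ on $[m\tau,(m+1)\tau)$. The signal $-bw$ jumps by $-bA$ at $0$, and by $bA(1+r)(-r)^{m-1}$ at $m\tau$ for $m\ge1$. Summing the step responses and adding $d^0$ gives $y_i=Y(t)v_i$ for $i\in S$, where
$$Y(t)=x_0-b\int_0^tw+P\sum_{m\ge0}(-r)^m\psi(t-m\tau).$$
Since $x_0-bA\tau=-rx_0$, we have $Y(0)=A$ and $Y(t+\tau)=-rY(t)$. On $[0,\tau]$,
$$Y(t)=(x_0-bAt)+P\psi(t)-rP\psi(t-\tau)\in[-rA,A].$$
Hence, for $i\in S$ and $0\le t<\tau$,
$$f_i\le\big((1+r)^2-\alpha q\big)A^2-\mu e^{-\nu t}=\mu(r^2-e^{-\nu t})<0.$$
At $t=\tau$, we have $Y=-rA$ and $f_i=0$, so the agents in $S$ sample the required value. On each later interval, $f_i$ repeats with an additional factor $r^2$.

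Finally, in case 1), an agent $l\notin S$ holds $0$ and satisfies $|y_l|\le b|\int_0^tw|\le bA\tau<\sqrt\mu\,e^{-\nu T/2}$. It is silent on $(0,T]$. ∎

**Corollary 2.** Let $W(\omega)=\eta/|1+j\omega/\Omega|$ with $\eta\le\bar\eta$. Then
$$\omega_c=\frac{\Omega}{\sinh\big(\pi/(2b\eta)\big)}.$$
If the hypotheses of Theorem 5 hold and $\omega_c\ge\eta^{-2}$, then
$$\lfloor T\omega_c/\pi\rfloor\le\mathcal N(W)\le C\omega_c,$$
where $C$ is independent of both $\eta$ and $\Omega$.

*Proof.* Here $\Phi(\omega)=\eta\,\mathrm{arsinh}(\Omega/\omega)$, which gives $\omega_c$. By (9), $b\eta<1$, so $\omega_c<\Omega$ and $W(\omega_c)^2\ge\eta^2/2$. Theorem 4 then bounds $\mathcal N(W)$ by a constant times $\eta^{-2}+\omega_c$. The lower bound is Theorem 5. ∎

**Remark 5.** In this regime, the worst-case load is linear in the bandwidth of the uncertainty and exponentially small in $1/(b\eta)$. The parameters $\alpha,\mu,\nu$ do not enter $\omega_c$. In the solution constructed above, all states satisfy $|x_i|\le bA\tau$, so the network stays close to consensus while it keeps broadcasting.

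**Remark 6.** Theorem 4 holds for every $S$. For a general $S$, applying Theorem 5 to one agent gives the lower bound with $b$ replaced by $\beta\max_{i\in S}L_{ii}$. This is at least $b/2$ by Gershgorin's theorem.

## VI. A Numerical Example

We evaluate the formulas on the six-agent network of [4]. It has $L_{11}=3.5$, $\lambda_N\approx5.48$, $\alpha=0.02$, $\beta=0.2$, $\mu=0.1$, $\nu=5$ and uncertainty level $\eta=0.4654$. Condition (9) holds. Let only agent 1 be uncertain, so that $b=0.7$.

If only $\|\Delta_1\|_\infty\le\eta$ is known, Theorem 3 gives an admissible uncertainty whose events accumulate at $t\approx1.43$ s.

If the weight is first order with $\Omega=10^5$ rad/s, Zeno behavior is impossible, and $\omega_c\approx1.6\times10^3$ rad/s. Theorem 5 gives an uncertainty and an initial transient that cause more than $1000$ broadcasts in two seconds. Halving $\beta$ lowers $\omega_c$ to about $13$ rad/s.

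## VII. Conclusion

For the event-triggered integrator network under its nominal consensus condition, and for weights with $\omega W(\omega)$ concave, robust absence of Zeno behavior is equivalent to the convergence of $\int^\infty W(\omega)\,d\omega/\omega$. In the cases of Corollary 2, the tail of the same integral determines the order of the worst-case communication load.

Three questions remain open here. The exact gain in (10) for an arbitrary set of uncertain agents is determined only within a factor of two. The sharp lower bound uses a nonzero initial transient. Uncertainties with direct feedthrough are not covered.
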